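# No Smooth Finite-Order Estimator Recovers Both Arrhenius Parameters of a Continuous Stirred Tank Reactor under Interval Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pyrkin, Bobtsov, Ortega, Romero and Dochain estimate the parameters of the classical continuous stirred tank reactor under interval excitation, assuming that the pre-exponential factor of the Arrhenius law is known. They pose the problem of removing this assumption. We prove that for smooth finite-order estimators it cannot be removed, although interval excitation makes all six parameters identifiable from the measured states and inputs. If an ordinary differential equation with $n$ states and a $C^r$ right-hand side recovers the parameters asymptotically in every interval exciting experiment, then $r<4(n+4)^4$. This holds for any output map, even when only the two Arrhenius parameters are unknown and the reactor stays near an equilibrium. Conversely, given compact bounds on the parameters and signals, and noise-free measurements, we construct for every finite $r$ an exponentially convergent $C^r$ estimator with $O(r)$ states, initialized from the first measurement.

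## 1. Introduction

Monitoring and control of a continuous stirred tank reactor (CSTR) rely on estimates of its kinetic and thermal parameters [2]. The difficult term is the Arrhenius rate $k_0e^{-E/RT}$, which is not separable in the parameters and the temperature. Pyrkin et al. [1] proposed an estimator for all the parameters except $k_0$. It is a classical differential equation, without sliding modes or fractional powers, and it requires only interval excitation (IE) [3]. Their concluding section asks for a design that does not need $k_0$.

For linear regressions, IE is equivalent to identifiability and suffices for exponential convergence [4, 5]. Since IE also makes $k_0$ identifiable, one might expect that a better design is all that is missing.

Our main result shows otherwise: *no $C^\infty$ estimator of finite order converges in every IE experiment when $k_0$ and $E/R$ are both unknown*. We also locate the obstruction. With known compact bounds on parameters and signals, convergent $C^r$ estimators exist for every finite $r$, and their least order grows at least like $r^{1/4}$ and at most like $r$.

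Other related results use different assumptions. The observer of [7] covers an Arrhenius mass balance with both constants unknown, under parameter bounds and persistent excitation. The estimator of [8] uses a linear regression built from computed reaction rates. In our setting, exact rates would require derivatives of the measurements. The existence theory of [9] absorbs the input in a time-varying model, so its reconstruction map depends on the input history. See [6] for further classes of non-separable regressions.

The lower bound is related in spirit to the nonexistence of finite-dimensional optimal filters [10], and uses the description of reachable sets by manifolds, as in [11]. The construction borrows Weierstrass division and the flattening of singularities by high powers [12], as well as regressor extension [13].

**Notation.** $|\cdot|$ is the Euclidean norm. For a polynomial $P$, $|P|$ is the norm of its coefficient vector. We write $\theta_{i,j}:=\mathrm{col}(\theta_i,\dots,\theta_j)$ and $p:=d/dt$. "Smooth" means $C^\infty$. The letter $c$ denotes positive constants that may change from line to line.

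## 2. System Model and Main Result

We consider the model of [1],

$$
\begin{aligned}
\dot C_A&=\theta_1-\theta_2C_A-k(T)C_A,\\
\dot T&=\theta_2(T_{in}-T)-\theta_3k(T)C_A+\theta_4u,\qquad k(T):=k_0e^{-\theta_5/T}.
\end{aligned}\tag{1}
$$

Here $C_A$ is the concentration, $T$ the temperature, $T_{in}$ the influent temperature, $u$ the difference between the exchanger and reactor temperatures, and $\theta_5=E/R$. The entries of $\theta:=\mathrm{col}(\theta_1,\dots,\theta_5,k_0)$ are positive, except that $\theta_3\ne0$ may have either sign.

**Assumption 1.** The inputs $T_{in},u$ are continuous, and $\mu:=(C_A,T,T_{in},u)$ is measured without noise. There are known compact sets $\Theta$ and $\mathcal K\subset(0,\infty)^3\times\mathbb R$ such that $\theta\in\Theta$ and $\mu(t)\in\mathcal K$ for all $t\ge0$.

Eliminating $k(T)$ as in [1] gives

$$
-\dot T=\eta^\top\mathrm{col}(1,\,T-T_{in},\,-\dot C_A,\,-u,\,-C_A),\qquad \eta:=\mathrm{col}(\theta_1\theta_3,\theta_2,\theta_3,\theta_4,\theta_2\theta_3).\tag{2}
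$$

Applying the filter $1/(p+1)$ with zero initial conditions turns (2) into the regression $y=\eta^\top\varphi$. No differentiation is needed. For instance, the filtered $\dot T$ equals $T-T_F$, where $\dot T_F=T-T_F$ and $T_F(0)=T(0)$.

**Assumption 2.** The regressor $\varphi$ is IE, that is, $\int_0^{t_c}\varphi\varphi^\top dt>0$ for some $t_c$. Equivalently, the five functions on the right of (2) are linearly independent on $[0,t_c]$.

An *experiment* is a parameter vector together with a solution of (1) on $[0,\infty)$ satisfying both assumptions. In an experiment $T$ is not constant, since otherwise the mass balance would be a linear relation between $1$, $C_A$ and $\dot C_A$. Therefore the measurements determine $\theta$: equation (2) gives $\theta_{1,4}$, and the mass balance then gives $k$ at two temperatures.

An *estimator of order $n$ and class $C^r$* is a system

$$
\dot\chi=F(\chi,\mu),\qquad \hat\theta=H(\chi,\mu),\qquad \chi(0)=\chi_0(C_A(0),T(0))\in\mathbb R^n,\tag{3}
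$$

where $F$ is $C^r$ on an open set, $r\ge1$, and $H,\chi_0$ are arbitrary maps. It is *consistent* if, in every experiment, its solution exists for all $t\ge0$ and $\hat\theta(t)\to\theta$.

For the lower bound we need the sets to be nontrivial.

**Assumption 3.** For some $\theta^\star\in\Theta$, the interior of $\mathcal K$ contains an equilibrium of (1), and $\Theta$ contains all vectors obtained from $\theta^\star$ by sufficiently small changes of $(\theta_5,k_0)$.

**Proposition 1.**

**(i)** Under Assumption 3, every consistent estimator of order $n$ and class $C^r$ satisfies
$$r<4(n+4)^4.$$
In particular, there is no consistent smooth estimator.

**(ii)** There is an absolute constant $K$ such that, for all $\Theta$, $\mathcal K$ and finite $r\ge1$, a consistent estimator of order at most $Kr$ exists with $F,H,\chi_0$ of class $C^r$. In every experiment its signals are bounded and $\hat\theta\to\theta$ exponentially.

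Part (i) applies a fortiori in the setting of [1], where no bounds are known.

## 3. Proof of Proposition 1(i)

The proof has three steps. We first quantify the non-separability of the exponential. We then show that the estimator state at a finite time is generically compatible with all nearby Arrhenius parameters. Finally, we hold the temperature constant, so that the lost information cannot be recovered.

### 3.1. Quantitative non-separability

**Lemma 1.** Let $L\ge D\ge1$ be integers and $0<\rho\le1$. Let $f,g$ be $C^L$ functions on the square $|\alpha|,|\tau|\le\rho$, with derivatives of orders $0,\dots,L$ bounded by $c_0$. Assume that:

- $|f+e^{\alpha\tau}g|\le\delta$ on the square;
- there are two spaces of continuous functions of $\tau$, each of dimension at most $D$, such that every $f(\alpha,\cdot)$ is within uniform distance $\delta$ of the first, and every $g(\alpha,\cdot)$ is within $\delta$ of the second.

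Then $|g|\le c\rho^{-2D^2}(\delta+\rho^L)$ on the square, where $c$ depends only on $D,L,c_0$.

*Proof.* Put $\alpha=\rho a$, $\tau=\rho s$, $b=\rho^2a$ and $\delta'=\delta+\rho^L$. Replace $f,g$ by their Taylor polynomials of degree less than $L$, which changes them by $O(\rho^L)$. Project the two spaces into the polynomials in $s$ of degree less than $L$, using a fixed interpolation operator, and enlarge them to dimension $D$. With orthonormal bases $Q_i$ and $P_i$ of the resulting spaces,

$$f=\sum_i f_i(a)Q_i(s)+O(\delta'),\qquad g=\sum_i g_i(a)P_i(s)+O(\delta').$$

The errors are polynomials in $s$ of bounded degree, so their $s$-derivatives are also $O(\delta')$. The same holds for the first $2D$ derivatives of $f+e^{bs}g$, because $e^{bs}$ differs from a polynomial of degree less than $L$ by $O(\rho^L)$ in the $C^{2D}$ norm. Hence, for any $s_0\in[-1,1]$,

$$A(b)\,\mathrm{col}\big(f_1,\dots,f_D,\;e^{bs_0}g_1,\dots,e^{bs_0}g_D\big)=O(\delta'),\tag{4}$$

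where row $j=0,\dots,2D-1$ of $A(b)$ consists of the numbers $\partial^jQ_i(s_0)$ followed by the numbers $(\partial+b)^jP_i(s_0)$.

We compute the leading term of the polynomial $\det A(b)$. Replace the operators $\partial^j$ that define the rows by

$$\partial^j(\partial-b)^D\quad\text{and}\quad(\partial-b)^j\partial^D,\qquad 0\le j<D.$$

This multiplies the determinant by a resultant, equal to $\pm b^{D^2}$. As $b\to\infty$, the new matrix is block diagonal up to $O(b^{D-1})$, with blocks $(-b)^D[\partial^jQ_i(s_0)]$ and $b^D[\partial^jP_i(s_0)]$. Writing $\mathrm{Wr}$ for the Wronskian, we obtain

$$\det A(b)=\pm\mathrm{Wr}(Q)(s_0)\,\mathrm{Wr}(P)(s_0)\,b^{D^2}+\text{terms of lower degree}.$$

The product of the Wronskians is a nonzero polynomial, and the orthonormal bases range over a compact set. We can therefore choose $s_0$ so that the leading coefficient has modulus at least $1/c$.

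Factoring the determinant gives $|\det A(\rho^2a)|\ge\rho^{2D^2}/c$ for all $a$ outside $D^2$ intervals of length $1/D^2$. The entries of $A$ are bounded. By (4), $\sup_s|g|\le c\rho^{-2D^2}\delta'$ on a set of $a\in[-1,1]$ of measure at least one. This set contains $L$ points at mutual distances at least $1/(2L)$. Lagrange interpolation in $a$ extends the bound to $[-1,1]$. ∎

### 3.2. The estimator state does not determine the Arrhenius parameters

Fix $\theta_{1,4}$, the initial state, a smooth $T_{in}$ and a time $t_f>0$. Let $\vartheta:=(\theta_5,\ln k_0)$ range over $\mathcal A$, which is either the plane or a line $k_0=\text{const}$. With $x:=(t,C_A,T,\chi)\in\mathbb R^{n+3}$, equations (1) and (3) read

$$\dot x=X(x,u)+k_\vartheta(T)B(x),\qquad B:=\mathrm{col}(0,-C_A,-\theta_3C_A,0).$$

The field $X$ is $C^r$ and independent of $\vartheta$, and the $T$-component of $\partial_uX$ is $\theta_4$.

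We write $u=U(x,v,\vartheta)$, where $U$ is any smooth function with $\partial_vU\neq0$, and denote the resulting field by $Y(x,v,\vartheta)$. The new input $v$ belongs to the Fréchet space $\mathcal V$ of smooth functions on $[0,t_f]$ that vanish to infinite order at $t_f$. Let $\mathcal W\subset\mathcal V\times\mathcal A$ be the open set of pairs $w=(v,\vartheta)$ whose solution $x(t;w)$ exists on $[0,t_f]$.

**Proposition 2.** Let $r\ge4(n+4)^4$. For every $(v^0,\vartheta^0)$ in an open dense subset of $\mathcal W$ there is a continuous map $\vartheta\mapsto v_\vartheta$, defined near $\vartheta^0$, such that $v_{\vartheta^0}=v^0$ and $x(t_f;v_\vartheta,\vartheta)$ does not depend on $\vartheta$.

*Proof.* We may take $r=4(n+4)^4$.

*Step 1: a generic trajectory.* Let $\Phi$ be the transition matrix of the linearization along $x(\cdot;w)$, and set

$$\mathcal R(t,w):=\mathrm{span}\{\Phi(t,s)\,\partial_vY(s):0<s<t\}.$$

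This is the range of $\partial_vx(t;w)$. Variations of $v$ with compact support in $(0,t)$ already generate it. Its dimension $d(t,w)$ is nondecreasing in $t$ and lower semicontinuous in $w$. For each $t$, the function $d(t,\cdot)$ is therefore locally constant on an open dense set.

By Baire's theorem, the points belonging to these sets for all rational $t$ are dense. Fix such a point $w^0=(v^0,\vartheta^0)$, with trajectory $x^0$ and input $u^0$. There are times $0=t_0<\dots<t_q=t_f$ such that $d(\cdot,w^0)$ is constant on each $I_i:=(t_{i-1},t_i)$. Any $s\in I_i$ lies between two rationals of $I_i$, so monotonicity shows that $d$ is constant near $(s,w^0)$.

*Step 2: reachable manifolds.* For $s\in I_i$, choose variations $v_1,\dots,v_d$ with compact support in $(0,s)$ that give a basis of $\mathcal R(s,w^0)$. For small $\gamma\in\mathbb R^d$ and $\vartheta$ near $\vartheta^0$, consider the points

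$$\big(x(s;v^0+\textstyle\sum_j\gamma_jv_j,\vartheta),\ \vartheta\big).$$

Transport them forward and backward by the flow of $Y(x,v^0(t),\vartheta)$, extending the inputs smoothly a little beyond $[0,t_f]$. They sweep out a $C^r$ manifold $\mathcal M_s$ of dimension $1+d+\dim\mathcal A$, which contains the trajectories $(x(\cdot;v^0,\vartheta),\vartheta)$. We regard it as a germ along the nominal trajectory.

Now add finitely many arbitrary variations to the list $v_j$. The map

$$(t,\gamma,\vartheta)\mapsto\big(x(t;v^0+\textstyle\sum_j\gamma_jv_j,\vartheta),\ \vartheta\big)\tag{5}$$

has constant rank $\dim\mathcal M_s$ near $(s,0,\vartheta^0)$, by Step 1. Its restriction to the original variations parameterizes $\mathcal M_s$. By the rank theorem, its local image lies in $\mathcal M_s$. This has two consequences.

First, $\mathcal M_{s'}\subset\mathcal M_s$ for $s'<s$. Near time $s$ this follows by adding the variations that define $\mathcal M_{s'}$. It then holds at all times, since both manifolds are invariant under the same flow. If $s'$ and $s$ both lie in $I_i$, the dimensions agree and the germs coincide. We call this germ $\mathcal M_i$.

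Write $\mathcal M_i=\{h(x,\vartheta)=0\}$, with $h=h_i$ of class $C^r$ and $h_x$ surjective. Such an $h$ is obtained by taking local equations at time $s$ and extending them as constants along the flow. If the codimension is zero, the estimates on $h$ below are vacuous.

Second, for $s\in I_i$,

$$h_x(x,\vartheta)\,[X(x,u)+k_\vartheta(T)B(x)]=0\tag{6}$$

for all $(x,\vartheta,u)$ near $(x^0(s),\vartheta^0,u^0(s))$ with $h(x,\vartheta)=0$. To see this, add one variation whose value at $s$ is one, and append the current value of $v$ to the map (5). The result is a local diffeomorphism onto $\mathcal M_i\times\mathbb R$. Each of the velocities in (6) is thus the velocity of a curve in $\mathcal M_i$ with constant $\vartheta$.

*Step 3: a differential inequality.* Restrict the parameter to a line $\vartheta=\vartheta^0+\alpha(1,\beta)$ in $\mathcal A$, and write $h(x,\alpha)$. On this line

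$$k_\vartheta(T)=k_{\vartheta^0}(T)\,e^{\alpha(\beta-1/T)}.$$

For small $\rho>0$ and $t\in[t_{i-1},t_i]$, define

$$\epsilon(t):=\max_{|\alpha|\le\rho}|h(x^0(t),\alpha)|.$$

All constants in this step are independent of $t$ and $\rho$, by compactness of the time interval.

Apply the implicit function theorem on the affine space $x^0(t)+\mathrm{range}\,h_x(x^0(t),0)^\top$. It gives a $C^r$ curve $x_\alpha$ such that

$$h(x_\alpha,\alpha)=0,\qquad |x_\alpha-x^0(t)|\le c\,|h(x^0(t),\alpha)|.\tag{7}$$

Fix $t\in I_i$. Let $\phi_\tau$ be the flow of $Z:=(T^2/\theta_4)\,\partial_uX(\cdot,u^0(t))$. This flow does not depend on $\alpha$, and it increases $-1/T$ by exactly $\tau$. Define the $C^{r-2}$ maps

$$G_0(x,\tau):=[D\phi_\tau(x)]^{-1}X(\phi_\tau x,u^0(t)),\qquad G_1(x,\tau):=[D\phi_\tau(x)]^{-1}(k_{\vartheta^0}B)(\phi_\tau x).$$

Let $\pi_\alpha$ be any fixed row of $h_x(x_\alpha,\alpha)$, and put

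$$f(\alpha,\tau):=\pi_\alpha G_0(x_\alpha,\tau),\qquad g(\alpha,\tau):=e^{\alpha(\beta-1/T(x_\alpha))}\,\pi_\alpha G_1(x_\alpha,\tau).$$

Differentiating (6) in $u$ shows that $Z$ is tangent to each manifold $\{h(\cdot,\alpha)=0\}$ near $x^0(t)$. Its flow therefore preserves these manifolds and their tangent spaces. Pulling (6) back by $\phi_\tau$ gives

$$f+e^{\alpha\tau}g=0\quad\text{near }(\alpha,\tau)=(0,0).$$

This neighborhood may depend on $t$. However, $f$ and $g$ have uniformly bounded derivatives up to order $L:=r-2$ on a fixed square. Taylor's theorem then gives the uniform bound

$$|f+e^{\alpha\tau}g|\le c\rho^L,\qquad |\alpha|,|\tau|\le\rho.$$

Next expand $G_0(x_\alpha,\tau)$ to first order about $x^0(t)$. By (7), every $f(\alpha,\cdot)$ is within $c\epsilon^2$ of the span of the entries of $G_0(x^0(t),\cdot)$ and $\partial_xG_0(x^0(t),\cdot)$. This span has dimension at most $D:=(n+3)(n+4)$. The same argument applies to $g$ and $G_1$. With $N:=2D^2$, Lemma 1 yields

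$$|f|+|g|\le c\rho^{-N}(\epsilon^2+\rho^L).$$

Finally, $\frac{d}{dt}h(x^0(t),\alpha)=h_x(x^0,\alpha)(G_0+G_1)(x^0,0)$. Replacing $x^0$ by $x_\alpha$ changes this expression by $O(\epsilon)$, and each resulting component is $O(|f|+|g|)$. Since $L\ge2N+1$,

$$\epsilon(t)\le\epsilon(t_{i-1})+c\int_{t_{i-1}}^t\big(\epsilon+\rho^{-N}\epsilon^2+\rho^{N+1}\big)\,ds.\tag{8}$$

*Step 4: conclusion.* Suppose $\epsilon(t_{i-1})=O(\rho^{N+1})$. As long as $\epsilon\le\rho^N$, the quadratic term in (8) is at most $\epsilon$, and Gronwall's inequality gives $\epsilon=O(\rho^{N+1})$. For small $\rho$, this bound therefore holds up to $t_i$.

On the first interval $\epsilon(0)=0$, because the initial state does not depend on $\vartheta$. At each junction, (7) and $\mathcal M_i\subset\mathcal M_{i+1}$ give

$$|h_{i+1}(x^0(t_i),\alpha)|\le c\,|h_i(x^0(t_i),\alpha)|.$$

By induction, $h_q(x^0(t_f),\alpha)=O(|\alpha|^{N+1})$, so its derivative at $\alpha=0$ vanishes.

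Differentiating the identity $h_q(x(t_f;v^0,\vartheta),\vartheta)=0$ now shows that $\partial_\alpha x(t_f)$ lies in the kernel of $\partial_xh_q$. Its time component is zero, so it belongs to $\Phi(t_f,s)\mathcal R(s,w^0)\subset\mathcal R(t_f,w^0)$, where $s\in I_q$. The directions $(1,\beta)$ span the tangent space of $\mathcal A$. Hence

$$\mathrm{range}\ \partial_\vartheta x(t_f;w)\subset\mathcal R(t_f,w)\tag{9}$$

for a dense set of $w$. By continuity, (9) holds on the whole open dense set where $d(t_f,\cdot)$ is locally constant.

At any point $(v^0,\vartheta^0)$ of that set, choose variations $v_1,\dots,v_d$ giving a basis of $\mathcal R(t_f,\cdot)$. By (9), the map $(\gamma,\vartheta)\mapsto x(t_f;v^0+\sum_j\gamma_jv_j,\vartheta)$ has constant rank $d$ near $(0,\vartheta^0)$, and its derivative in $\gamma$ is injective. Its level set through that point is therefore a graph $\gamma=\gamma(\vartheta)$, which defines $v_\vartheta$. ∎

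### 3.3. Experiments on which the estimator fails

Suppose that a consistent estimator has $r\ge4(n+4)^4$. Start the reactor at the equilibrium $(C_A^\star,T^\star)$ of Assumption 3, take $t_f=3$, and choose

$$U:=\big(v-\theta_2(T_{in}-T)+\theta_3k_\vartheta(T)C_A\big)/\theta_4.$$

Then $\dot T=v$. We set $v=0$ after $t_f$.

We first produce one experiment with parameter $\theta^\star$. Let $T-T^\star$ be a smooth, nonnegative, nonzero bump supported in $[1,2]$ and small in $C^1$. The mass balance gives $C_A(2)<C_A^\star$. Consider a relation

$$a_0+a_1(C_A-C_A^\star)+a_2\dot C_A+a_3\dot T=0\quad\text{on }[0,3].$$

Restriction to $[0,1]$ gives $a_0=0$. Restriction to $[2,3]$ gives $a_1=(\theta_2+k(T^\star))a_2$. The relation becomes $a_3\dot T=a_2(k(T)-k(T^\star))C_A$. At the maximum of $T$ we obtain $a_2=0$, and then $a_1=a_3=0$.

Thus $1,C_A,\dot C_A,\dot T$ are independent. Choose a smooth $T_{in}$, uniformly close to its equilibrium value, with $T-T_{in}$ outside their span on $[0,3]$. By (2), the five regressor functions then span a five-dimensional space, so Assumption 2 holds.

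Linear independence persists under small perturbations. Also, for given $T$ the mass balance is an exponentially stable linear equation. Hence all nearby pairs $(v,\vartheta)$ keep $\mu$ in $\mathcal K$ for all time and define experiments.

Choose among them a pair $(v^0,\vartheta^0)$ covered by Proposition 2, and let $T_f$ be its temperature at $t_f$. For small $\alpha\ne0$ put

$$\vartheta:=\vartheta^0+\alpha(1,1/T_f),\qquad\text{so that}\quad k_\vartheta(T_f)=k_{\vartheta^0}(T_f).$$

The experiments $(v^0,\vartheta^0)$ and $(v_\vartheta,\vartheta)$ have the same $(C_A,T,\chi)$ at $t_f$. Afterwards both have $T\equiv T_f$ and the same rate constant, hence the same $C_A$ and $u$. Their estimates coincide for all $t\ge t_f$, although their activation energies differ. This contradicts consistency and proves Proposition 1(i). ∎

The constant-temperature tail reveals only one combination of the Arrhenius parameters, namely $k(T_f)$. This is enough when $k_0$ is known, as in [1]. Even in that case, asymptotic convergence cannot be upgraded to exact estimation at a prescribed time.

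**Corollary 1.** Suppose that only $\theta_5$ is unknown. Fix a smooth estimator, an initial state, smooth signals $T_{in}$ and $\bar u$, and $t_f>0$. There is no nonempty open set of pairs $(v,\theta_5)$, with $v\in\mathcal V$, on which the input $u=\bar u+v$ yields $\hat\theta_5(t_f)=\theta_5$.

*Proof.* Apply Proposition 2 on the line $k_0=\text{const}$, with $U=\bar u(t)+v$. Both $\chi(t_f)$ and $\mu(t_f)$ remain fixed while $\theta_5$ varies. ∎

## 4. Proof of Proposition 1(ii)

Truncating the series of the exponential gives a linear regression with a small remainder. If the regression has been exact so far, it forces the activation energy to be a root of a polynomial computable from the estimator state. Reducing the remainder modulo this polynomial keeps the regression exact. The computation is singular at the initial state, but a truncation of order $O(r)$ absorbs $r$ derivatives of the singularity.

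In this section $K$ denotes positive integers independent of $r$, of the truncation order, and of $\Theta,\mathcal K$. The constants $c$ may depend on all of these, but not on the experiment or on the threshold $\nu_0$ introduced below.

### 4.1. Two lemmas on polynomials

**Lemma 2.** Let $d\le d'$. There are $\varepsilon_0>0$ and a smooth map $W$, from the nonzero real polynomials of degree at most $d'$ to the monic real polynomials of degree $d$, such that $W(sP)=W(P)$ for $s>0$ and

$$|W(P)(z)|\le c\,|P(z)|/|P|,\qquad z\in[-1,1],$$

whenever the terms of $P$ of degree greater than $d$ have norm at most $\varepsilon_0|P|$.

*Proof.* Work on the sphere $|P|=1$. Given $P^0$ of degree at most $d$, choose a circle about the origin, of radius greater than one, on which $P^0$ has no zero. For $P$ near $P^0$, the number $j\le d$ of zeros inside the circle is constant. The monic polynomial $V_P$ with these zeros is real, and it is smooth in $P$ because the power sums of the zeros are contour integrals. By the maximum principle, $V_P/P$ is uniformly bounded in the disc. So $\zeta^{d-j}V_P(\zeta)$ has the required property near $P^0$.

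On the set where $\deg P>d$, use $\zeta^d$. Combine these choices with a finite partition of unity. Convex combinations preserve monicity and the inequality, and the last choice has zero weight near the set $\deg P\le d$. ∎

Let $\mathcal B$ be the open unit ball of a Euclidean space and $\Delta\ge0$ a polynomial on that space. Call a function *$\Delta$-tame* if it is $C^r$ on $\mathcal B\cap\{\Delta>0\}$ and its derivatives of order $l=0,\dots,r$ are bounded by $c\Delta^{-Kl}$. A polynomial is tame if its coefficients are. The chain rule gives three facts:

- An everywhere smooth function of tame functions is tame.
- If $P$ is $\Delta$-tame and $|P|\ge\Delta^K/c$, then $W(P)$ is $\Delta$-tame.
- If $\Delta'\le c\Delta$, then $\Delta$-tame functions are $\Delta'$-tame.

We also use the following extension rule. Let $\sigma\ge0$ be smooth. If a function is $C^r$ on $\{\sigma>0\}$, and its derivatives of orders $0,\dots,r$ are locally $O(\sigma^2)$, then its extension by zero is $C^r$. Indeed, each of these derivatives extends continuously and has zero differential on $\{\sigma=0\}$.

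**Lemma 3.** Let $\Delta_0,\dots,\Delta_k$ be nonnegative polynomials with $\Delta_{j+1}\le c\Delta_j$ on $\mathcal B$, and put $\Delta_{k+1}:=0$. Let $p_0,\dots,p_k$ be monic polynomials of degree $d$, with $p_j$ being $\Delta_j$-tame. Let $\mathcal Z$ be a set of pairs $(\xi,z)\in\mathcal B\times[-1,1]$ on which $\Delta_0>0$ and

$$\Delta_j^K|p_j(z)|\le c\Delta_{j+1}\quad\text{whenever }\Delta_j>0.\tag{10}$$

Then there is a monic $\Delta_0$-tame polynomial $Q$ of degree at most $Kr$ with $Q(z)=0$ on $\mathcal Z$. The constants $K$ in the conclusion depend only on $k$, $d$ and the exponents $K$ in the hypotheses.

*Proof.* For $k=0$ take $Q=p_0$. For $k>0$ we argue by induction. Set

$$\sigma:=c_1\Delta_1/(\Delta_0^K+\Delta_1).$$

This function is $\Delta_0$-tame, with $\sigma\ge\Delta_1/c$ and $\Delta_1\ge\sigma\Delta_0^K/c$. Since $p_0(z)$ is bounded, (10) gives $|p_0(z)|\le\sigma$ on $\mathcal Z$ for $c_1$ large enough. Where $\Delta_1>0$, put $z':=p_0(z)/\sigma\in[-1,1]$.

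For $j\ge1$ define the resultant

$$R_j(s):=\prod_{p_j(\zeta)=0}\big(\sigma s-p_0(\zeta)\big),$$

where the complex roots are counted with multiplicity. It is $\Delta_j$-tame, and $|R_j|\ge\sigma^d\ge\Delta_j^d/c$. The roots of $p_j$ are bounded, so

$$|R_j(z')|=\prod|p_0(z)-p_0(\zeta)|\le c\,|p_j(z)|.$$

By Lemma 2 with $d'=d$, the polynomials $W(R_j)$ satisfy the hypotheses of the present lemma for $\Delta_1,\dots,\Delta_k$ and the pairs $(\xi,z')$. We obtain a monic $\Delta_1$-tame polynomial $Q'$, of degree $e\le Kr$, with $Q'(z')=0$.

Let $\sum_{i<e}b_is^i$ be the remainder of $s^m$ on division by $Q'$. The $b_i$ are polynomials in the coefficients of $Q'$, so they are $\Delta_1$-tame with an exponent independent of $m$. Define

$$Q:=p_0^m-\sum_{i<e}\sigma^{m-i}b_i\,p_0^i.$$

For a sufficiently large common exponent $K$, the derivatives of order $l\le r$ of $\sigma^{m-i}b_i$ are bounded by $c\,\sigma^{m-e-Kl}\Delta_0^{-K^2l}$. Take $m=e+Kr+2$. These coefficients then extend by zero to $\Delta_0$-tame functions.

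On $\mathcal Z$ we have $Q(z)=0$ by construction if $\Delta_1>0$, and because $p_0(z)=0$ if $\Delta_1=0$. The degree of $Q$ is $dm=O(r)$. ∎

### 4.2. An exact regression equation

Store $T_0:=T(0)$ in a constant state. Let $\bar\theta_5:=\max_\Theta\theta_5$ and put

$$\tau:=\bar\theta_5\Big(\frac1{T_0}-\frac1T\Big),\qquad z:=\frac{\theta_5}{\bar\theta_5}\in(0,1],\qquad\kappa:=k(T_0).$$

Then $k(T)=\kappa e^{z\tau}$, and the energy balance becomes

$$C_Ae^{z\tau}=\big[\,T_{in}-T\quad u\quad-\dot T\,\big]\,w,\qquad w:=\frac{\mathrm{col}(\theta_2,\theta_4,1)}{\theta_3\kappa}.\tag{11}$$

By Assumption 1, $|w|\le\bar w$ for a known $\bar w$, $|\dot\tau|\le c$, and $1/c\le C_A\le c$.

Fix a smooth $\omega:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and to zero outside $(-2,2)$. Let $\ell(\tau):=\tau^2\mathrm{col}(1,\tau,\tau^2,\tau^3)$. We identify a matrix $S\in\mathbb R^{4\times N}$ with a vector polynomial $S(\zeta)$ of degree less than $N$. Consider the following system with zero initial conditions:

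$$
\begin{aligned}
\dot\nu&=\omega(\nu/\nu_0)\,\tau^2,\\
\dot S(\zeta)&=\omega(\nu/\nu_0)\,\ell(\tau)\,C_A\Big(\sum_{i<N}\frac{(\tau\zeta)^i}{i!}+\psi(\zeta)\Big),\\
[\dot M_1\ \ \dot M_2]&=\omega(\nu/\nu_0)\,\ell(\tau)\,[\,T_{in}-T\quad u\,].
\end{aligned}\tag{12}
$$

Let $M_3:=-\int_{T_0}^T\ell\big(\bar\theta_5(1/T_0-1/s)\big)ds$, which is a smooth function of $(T,T_0)$. Put $M:=[M_1\ M_2\ M_3]$ and $\xi:=(S,M)$. The correction $\psi$ is a polynomial in $\zeta$ of degree less than $N$, with coefficients depending on $(\xi,\tau)$.

**Proposition 3.** There are $N\le Kr$, a bounded $C^r$ correction $\psi$, and $\nu_0>0$ such that, in every experiment,

$$S(z)=Mw\quad\text{as long as }\nu\le\nu_0.\tag{13}$$

Moreover, if $0<\nu\le\nu_0$ and $\zeta\in[-2,2]$, the first two rows of $[S(\zeta)\ \ \partial_\zeta S(\zeta)]$ form a matrix $J(\zeta)$ with positive definite symmetric part.

*Proof. Step 1: a polynomial with root $z$.* Let $N\ge11$. For $I\subset\{1,2,3\}$, let $M_I$ be the exterior product of the corresponding columns of $M$, with $M_\emptyset:=1$. For $j=0,\dots,3$ define

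$$D_j:=\sum_{|I|=j}|M_I|^2,\qquad P_j(\zeta):=\sum_{|I|=j}|S(\zeta)\wedge M_I|^2,\qquad\Delta_j:=\det(SS^\top)\,D_0\cdots D_j,$$

and put $D_4:=0$.

Each $P_j$ is a sum of squares $\sum_i(\lambda_i^\top S(\zeta))^2$, where $\sum_i|\lambda_i|^2=(4-j)D_j$. Integration over $[-1,1]$ shows that $|P_j|$ is comparable to $\sum_i|\lambda_i^\top S|^2$. For $\xi\in\mathcal B$, the smallest eigenvalue of $SS^\top$ is at least $\Delta_0$. Thus $|P_j|\ge\Delta_j/c$.

Apply Lemma 2 with $d=18$ and $d'=2N-2$. The polynomials $p_j:=W(P_j)$ are $\Delta_j$-tame. Let $\mathcal Z$ consist of the pairs $(\xi,z)\in\mathcal B\times[-1,1]$ such that:

- $\Delta_0>0$;
- $S(z)=Mw$ for some $w$ with $|w|\le\bar w$;
- for each $j$, the terms of $P_j$ of degree greater than $18$ have norm at most $\varepsilon_0|P_j|$.

On $\mathcal Z$ we have $S(z)\wedge M_I=\sum_iw_iM_i\wedge M_I$, so $P_j(z)\le cD_{j+1}$. It follows that $\Delta_j^2|p_j(z)|\le c\Delta_{j+1}$ whenever $\Delta_j>0$. Lemma 3 gives a monic $\Delta_0$-tame $Q$ that vanishes on $\mathcal Z$. Both its degree bound $Kr$ and its tameness exponent are independent of $N$.

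*Step 2: the correction.* Write

$$e^{\tau\zeta}=\sum_{i<N}\frac{(\tau\zeta)^i}{i!}+\tau^N\Lambda(\zeta,\tau),$$

with $\Lambda$ entire. Let $\Lambda_Q$ be the remainder of $\Lambda(\cdot,\tau)$ on division by $Q$. It is obtained by evaluating $\Lambda$ at the companion matrix of $Q$. Hence it is smooth in $(Q,\tau)$ and agrees with $\Lambda$ at the roots of $Q$. Set

$$\psi:=\omega(4|\xi|^2)\;\omega(\tau^{74}/\Delta_0)\;\tau^N\Lambda_Q$$

for $\xi\in\mathcal B$ with $\Delta_0>0$, and $\psi:=0$ elsewhere.

On the support, $\tau^{74}\le2\Delta_0$, and the derivatives of order at most $r$ are bounded by $c\,\Delta_0^{(N-r)/74-Kr}$. Choose $N=O(r)$ with $N\ge\deg Q$ and $N\ge r+74(Kr+2)$. The extension rule shows that $\psi$ is $C^r$. It is bounded, it satisfies $|\psi|\le c|\tau|^N$, and

$$\psi(z)=\tau^N\Lambda(z,\tau)\quad\text{if }(\xi,z)\in\mathcal Z,\ \ |\xi|\le\tfrac12,\ \ \tau^{74}\le\Delta_0.\tag{14}$$

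*Step 3: estimates along an experiment.* Of the properties of $\psi$, this step uses only $|\psi|\le c|\tau|^N$. Consider times with $\nu\le\nu_0\le1$, and let $\delta(t):=\max_{s\le t}|\tau(s)|$. The signal $\tau$ has crossed an interval $\mathcal I$, equal to $[0,\delta]$ or $[-\delta,0]$, with bounded speed. For every nonnegative continuous function $\phi$, therefore,

$$\int_0^t\phi(\tau(s))\,ds\ge\frac1c\int_{\mathcal I}\phi.\tag{15}$$

In particular $\delta^3\le c\nu_0$, so a small $\nu_0$ makes $\delta$ as small as we wish. Also $|\xi|\le c(\nu_0+\delta^3)\le1/2$.

Suppose $\delta>0$. The first four columns of $S$ equal $\Gamma\,\mathrm{diag}(1,1,\frac12,\frac16)+O(\delta^N)$, where

$$\Gamma_{ij}:=\int_0^tC_A\tau^{2+i+j}ds,\qquad 0\le i,j\le3.$$

By (15) and rescaling, $\Gamma\ge\delta^9I/c$. The coefficients of $S$ of degree at least $10$ are $O(\delta^{10})$. Hence, for every $\lambda\in\mathbb R^4$,

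$$|\lambda^\top S|\ge\delta^9|\lambda|/c,$$

and the terms of $\lambda^\top S$ of degree at least $10$ have norm at most $c\delta|\lambda^\top S|$. For small $\nu_0$ it follows that

$$\Delta_0\ge\delta^{72}/c\ge\tau^{74},$$

and that the terms of $P_j$ of degree greater than $18$ have norm at most $c\delta|P_j|\le\varepsilon_0|P_j|$.

Similarly,

$$J(\zeta)=\int_0^tC_A\tau^2e^{\zeta\tau}\begin{bmatrix}1&\tau\\ \tau&\tau^2\end{bmatrix}ds+O(\delta^N).$$

By (15), the integral is at least $\delta^5I/c$. This proves the claim on $J$.

*Step 4: exactness.* Consider an auxiliary copy of (12) in which the term $\tau^N\Lambda(z,\tau)-\psi(z)$, formed with the true $z$, is added to the constant coefficient of $\psi$. By (11), its solution satisfies $S(z)=Mw$ while $\nu\le\nu_0$.

The modified correction is still $O(|\tau|^N)$, so Step 3 applies to this solution as well. When $\delta>0$, all the conditions in (14) hold, and the added term is zero. When $\delta=0$, it is zero because $\tau=0$. The auxiliary solution therefore solves (12), and (13) follows from uniqueness of solutions. ∎

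The states of (12) are bounded for all time, since $\nu\le2\nu_0$ and their derivatives are bounded by $c\dot\nu$.

### 4.3. Estimation of the parameters

We estimate $\theta_{1,4}$ from $y=\eta^\top\varphi$. With zero initial conditions, and one extra state generating $e^{-t}$, let

$$\dot\Omega=e^{-t}\varphi\varphi^\top,\qquad\dot{\mathcal Y}=e^{-t}\varphi y,\qquad\dot{\hat\eta}=\mathcal Y-\Omega\hat\eta,\qquad\dot{\hat\theta}_1=\hat\eta_3(\hat\eta_1-\hat\eta_3\hat\theta_1),$$

and set $\hat\theta_{2,4}:=\hat\eta_{2,4}$. We have $\mathcal Y=\Omega\eta$, and $\Omega$ is bounded, nondecreasing and positive definite from $t_c$ on. Hence $\hat\eta\to\eta$ exponentially. Since $\theta_3\neq0$, also $\hat\theta_1\to\theta_1$ exponentially.

To retain (13) for all time, define $\bar S$ and $\bar M$ as the first two rows of

$$\int_0^t\omega(2\nu/\nu_0)\,\tau^2S\,ds\qquad\text{and}\qquad\int_0^t\omega(2\nu/\nu_0)\,\tau^2M\,ds.$$

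The weight vanishes for $\nu\ge\nu_0$ and has integral at most $\nu_0$. These states are thus bounded, and $\bar S(z)=\bar Mw$ for all $t$.

Since $T$ is not constant, the weight is positive on some interval where $0<\nu\le\nu_0$. By Proposition 3, there are $t_1,\varepsilon>0$ such that the symmetric part of $[\bar S(\zeta)\ \ \partial_\zeta\bar S(\zeta)]$ is at least $\varepsilon I$ for all $t\ge t_1$ and $\zeta\in[-2,2]$. The determinant of this matrix is then at least $\varepsilon^2$. The components $\bar S_1,\bar S_2$ of $\bar S$ therefore satisfy

$$\bar S_1(\zeta)\ge\varepsilon,\qquad\partial_\zeta(\bar S_2/\bar S_1)\ge\varepsilon^2/c.\tag{16}$$

Put $\hat b:=\hat\theta_3\bar M\,\mathrm{col}(\hat\theta_2,\hat\theta_4,1)$. This vector differs from $\theta_3^2\kappa\bar S(z)$ by an exponentially decaying term. With zero initial conditions, define

$$\dot{\hat z}=(4-\hat z^2)\big[\hat b_2\bar S_1(\hat z)-\hat b_1\bar S_2(\hat z)\big],\qquad\dot{\hat\kappa}=\hat b_1-\hat\theta_3^2\bar S_1(\hat z)\hat\kappa.$$

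The interval $(-2,2)$ is invariant for $\hat z$. For $t\ge t_1$, up to an exponentially decaying term, the bracket equals

$$\theta_3^2\kappa\,\bar S_1(z)\bar S_1(\hat z)\Big[\frac{\bar S_2}{\bar S_1}(z)-\frac{\bar S_2}{\bar S_1}(\hat z)\Big]=-\gamma(t)(\hat z-z),$$

where $\gamma$ has a positive lower bound by (16). Since $|z|\le1$, eventually $|\hat z|$ decreases whenever it exceeds $3/2$. So $4-\hat z^2$ stays bounded away from zero, and $\hat z\to z$ exponentially. The second equation and (16) then give $\hat\kappa\to\kappa$ exponentially.

Finally, set $\hat\theta_5:=\bar\theta_5\hat z$ and $\hat k_0:=\hat\kappa\,e^{\hat\theta_5/T_0}$. All maps are $C^r$, all signals are bounded, and the order is $6N+O(1)\le Kr$. This proves Proposition 1(ii). ∎

## 5. Concluding Remarks

The estimator of [1] is a classical finite-order differential equation that needs only IE and the value of $k_0$. We have shown that no smooth design of this kind can dispense with $k_0$. The measurements determine the parameters, but a smooth finite-dimensional system cannot retain that information exactly. Under Assumptions 1–3, the least order $n(r)$ of a consistent $C^r$ estimator satisfies

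$$(r/4)^{1/4}-4<n(r)\le Kr.$$

The scope of these bounds is as follows.

- The lower bound concerns exact convergence and does not quantify the bias. It does not cover estimators with delays, resets or discontinuities, nor those required to converge only under persistent excitation.
- The construction shows that the impossibility for $C^\infty$ estimators does not extend to any finite $r$ when bounds are known. Unlike [1], it uses those bounds. Its constant $K$ is large, and we make no claim about robustness to noise.
- The exact growth rate of $n(r)$, between $r^{1/4}$ and $r$, remains open.
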